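# Diagonal Noise and the Conjugate Gradient Algorithm: A Dimension-Free Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conjugate gradient algorithm, in exact arithmetic, on $A+\sigma^2V$. Here $A$ is a deterministic $N\times N$ positive semidefinite matrix, and $V$ is diagonal with iid entries whose density on $[0,1]$ is bounded above and below. For $\sigma\le1$ and every $A$ of norm at most one, we show that with high probability the smallest eigenvalue is at least $c\sigma^2\lambda/\log(2/\lambda)$, where $\lambda$ is the least eigenvalue among the principal submatrices of $A$ of size $C\log N$. This is optimal up to the constant. For a random right-hand side, the number of iterations needed to reach residual $\epsilon$ is bounded in terms of submatrices of size $C\log(1/(\sigma\epsilon))$, independently of $N$. If $A$ has boundedly many nonzero entries per row, we prove a dimension-free bound for every right-hand side, and a lower bound of the same form when a nearly singular local structure of $A$ is repeated. For the discrete Laplacian with a random right-hand side we find the leading asymptotics of the halting time, including the constant, when $\sigma$ is fixed, $\epsilon\to0$ and $\log(1/\epsilon)=N^{o(1)}$. There is a transition, located at $\epsilon=N^{-3/4}$ in two dimensions.

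*2020 Mathematics Subject Classification:* 65F10; 60B20; 82B44

## 1 Introduction

Smoothed analysis [18] asks how an algorithm behaves when an arbitrary input is perturbed at random. Menon and Trogdon [14] brought this question to the conjugate gradient algorithm. They added a nearly singular Wishart matrix to a positive semidefinite matrix $A$, and estimated the iteration count through the smallest eigenvalue of the perturbation. Their experiments showed something that this estimate cannot explain. For a discrete Laplacian, and for a singular matrix with clustered eigenvalues, the sum was easier to solve than either summand. They left this acceleration by noise as an open problem. They also left open whether their perturbations are a realistic model. One difficulty is that the algorithm is mostly used on sparse matrices, while a Wishart matrix is dense.

In this paper we explain acceleration by noise for a perturbation that creates no off-diagonal entries, a random nonnegative diagonal matrix. Its smallest eigenvalue is of order $1/N$, as for the critically scaled Wishart matrices in [14]. Nevertheless, it removes all ill-conditioning of $A$ except that which is already visible in very small principal submatrices. We first recall the algorithm and the earlier work, and then state the results and discuss examples.

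### 1.1 The conjugate gradient algorithm

Let $M>0$ be Hermitian and let $\|b\|=1$, where $\|\cdot\|$ is the $\ell^2$ norm. The conjugate gradient algorithm [12] for $Mx=b$, started at $x_0=0$, produces mutually orthogonal residuals $r_k=p_k(M)b$ with $\deg p_k\le k$ and $p_k(0)=1$. We work in exact arithmetic and define the *halting time*
$$\tau_\epsilon=\tau_\epsilon(M,b)=\min\{k:\|r_k\|\le\epsilon\},\qquad L=\log(1/\epsilon),\qquad 0<\epsilon\le1/2 .$$
Let $\mu$ be the spectral measure of $M$ at $b$, and set
$$\rho_k^2=\min\Big\{\int|p|^2\,d\mu:\ \deg p\le k,\ p(0)=1\Big\}.$$
If $r_0,\dots,r_k$ are nonzero, every admissible $p$ is an affine combination of $p_0,\dots,p_k$. Orthogonality then gives $\rho_k^{-2}=\sum_{j\le k}\|r_j\|^{-2}$. Hence
$$\rho_k>\epsilon\ \Longrightarrow\ \tau_\epsilon>k\ \Longrightarrow\ \rho_k^2>\frac{\epsilon^2}{k+1}.\tag{1.1}$$

For $0<a<\Theta$, let $P_{k,a}$ be the Chebyshev polynomial of degree $k$ for $[a,\Theta]$, normalized by $P_{k,a}(0)=1$. On $[0,\Theta]$ it satisfies
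$$|P_{k,a}(x)|\le\min\big\{1,\,2e^{-k(g_a(0)-g_a(x))}\big\},\qquad g_a(x)=2\operatorname{arsinh}\sqrt{\frac{(a-x)_+}{\Theta-a}},\tag{1.2}$$
and $g_a(0)=2\operatorname{artanh}\sqrt{a/\Theta}\ge2\sqrt{a/\Theta}$.

### 1.2 Smoothed analysis and Lifshitz tails

Since [14], precise convergence results have been proved for sample covariance matrices [8, 10, 15]. Cortild and Cartis [7] obtained dimension-free smoothed bounds under Wishart perturbations. All of these models are dense.

Sankar, Spielman and Teng [16] treated perturbations of symmetric matrices that preserve off-diagonal zeros, and bounded the condition number by a polynomial in $N$. Perturbations of general matrices that need only linear storage are constructed in [6]. For general matrices and forward error, no small oblivious perturbation reduces the number of matrix-vector products below order $N$ [9].

When $A$ is the discrete Laplacian, our model is the Anderson model. Its small eigenvalues are exponentially rare, a phenomenon known as Lifshitz tails [11, 17]. The exact tail was found by Biskup and König [2]. These results rely on the geometry of the lattice. Theorem 1.1 below is a Lifshitz tail estimate for an arbitrary positive semidefinite matrix, with no geometry, sparsity or sign pattern. It is also related to the conditioning of random principal submatrices [3, 19], but needs no incoherence assumption. We are not aware of an earlier estimate of this generality, or of earlier asymptotics for the conjugate gradient algorithm on the Anderson model.

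### 1.3 The main results

We call the indices $1,\dots,N$ *sites*. For a set $S$ of sites, $A_S$ is the principal submatrix and $1_S$ is the coordinate projection. We write $\mathcal N(M,x)$ for the number of eigenvalues of $M$ strictly below $x$. Throughout,
$$M=A+\sigma^2V,\qquad V=\operatorname{diag}(V_y),$$
where the $V_y\in[0,1]$ are iid with a density that lies between $K^{-1}$ and $K$ on $[0,1]$.

The unit vector $b$ is always independent of $V$. A *random right-hand side* is $b=\xi/\|\xi\|$, where the $\xi_y$ are iid with a fixed symmetric real law that has unit variance, finite fourth moment and no atom at zero. Then $\mathbb E\,bb^*=I/N$. This includes the choice made in the experiments of [14].

The first result concerns the *sparse eigenvalues*
$$\lambda_s=\min_{1\le|S|\le s}\lambda_{\min}(A_S).$$

**Theorem 1.1.** *Let $0\le A\le I$ and $0<\sigma\le1$. Let $s\ge1$ be an integer with $\lambda_s>0$, and put*
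$$a_s=\frac{\sigma^2\lambda_s}{2^{14}K\log(1+64/\lambda_s)} .$$

1. ***Small eigenvalues.*** *$\mathbb E\,\mathcal N(M,a_s)\le5N(2/3)^s$. In particular, $\lambda_{\min}(M)\ge a_s$ with probability at least $1-5N(2/3)^s$.*
2. ***Halting time.*** *There is $C=C(K)$ such that*
$$\mathbb P\big(\tau_\epsilon>2s/\sqrt{a_s}\big)\le e^{-s/80}$$
*for a random right-hand side if $s\ge C\log(1/(\sigma\epsilon))$, and for every $b$ if $s\ge C\log(N/(\sigma\epsilon))$.*

For sparse matrices a slightly finer quantity gives bounds in both directions. A *trap* is a pair $(S,t)$ with $S\neq\emptyset$ and $t\in(0,1]^S$. Its *cost* is $\sum_{y\in S}\log(e/t_y)$, and its *level* is $\lambda_{\min}(A_S+\sigma^2\operatorname{diag}t)$. For $\ell\ge1$, let $\Lambda_\ell$ be the least level of a trap of cost at most $\ell$. Such a trap has at most $\ell$ sites. Taking $t$ constant gives an upper bound, so that
$$\lambda_{\lfloor\ell\rfloor}\le\Lambda_\ell\le\lambda_s+\sigma^2e^{1-\ell/s},\qquad 1\le s\le\ell .\tag{1.3}$$

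**Theorem 1.2.** *Let $0\le A\le I$ have at most $\Delta$ nonzero off-diagonal entries in each row, where $\Delta\ge1$, and let $0<\sigma\le1$.*

1. ***Upper bound.*** *There is $C=C(K)$ such that, for every $b$ and every $\ell\ge C\log(1/(\sigma\epsilon))$,*
$$\mathbb P\Big(\tau_\epsilon>\frac{288K\Delta\,\ell}{\sigma\sqrt{\Lambda_\ell}}\Big)\le e^{-\ell/80}.$$
2. ***Lower bound.*** *There is $c>0$, depending only on $K$, $\Delta$, $\sigma$ and the law of $\xi_y$, with the following property. Let $\epsilon,\lambda\le c$. Suppose there are $m\ge1/\epsilon$ traps on disjoint sets of sites, each of cost at most $cL$ and level at most $\lambda$. Then for some deterministic $b$,*
$$\mathbb P\big(\tau_\epsilon\ge cL/\sqrt\lambda\big)\ge1-\sqrt\epsilon .$$
*If also $m\ge\epsilon N$, the same holds for a random right-hand side.*

For the discrete Laplacian we determine the constant. Let $c_d$ be the volume of the ball in $\mathbb R^d$ whose lowest Dirichlet eigenvalue is $1$, and let
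$$m_d=\frac2\pi\int_0^{\pi/2}\cos^d\theta\,d\theta .$$

**Theorem 1.3.** *Fix $d\ge1$ and $\sigma>0$. Let $A$ be the Dirichlet Laplacian on $\{1,\dots,n\}^d$, with diagonal entries $2d$ and entries $-1$ between neighbors. Let $N=n^d\to\infty$ and $\epsilon\to0$, with $\log L=o(\log N)$. Set*
$$q=\min\Big\{\frac{2L}{(d+1)m_d},\ \log N\Big\},\qquad k_*=\frac{\sqrt{4d+\sigma^2}}4\,(2L-m_dq)\Big(\frac{d\,q}{2c_d\log q}\Big)^{1/d}.$$
*Then for every $j\ge1$:*

1. ***Random right-hand side.*** *$\mathbb E|\tau_\epsilon/k_*-1|^j\to0$.*
2. ***Worst right-hand side.*** *$\sup_{\|b\|=1}\mathbb E\,\tau_\epsilon^j=(1+o(1))k_*^j$.*

**Remark 1.4.** Replacing $A$ by a direct sum of copies of $A$ does not change $\Lambda_\ell$, and it supplies the disjoint traps in Theorem 1.2(2). Thus, if $\epsilon$ is small and $\Lambda_{cL}\le c$, the best bound that holds for all $b$ and any number of copies lies between
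$$cL/\sqrt{\Lambda_{cL}}\qquad\text{and}\qquad CL/\sqrt{\Lambda_{CL}} .$$
These agree up to a constant factor whenever $\Lambda_{2\ell}\asymp\Lambda_\ell$.

**Remark 1.5.** For dense $A$ we prove no lower bound on the halting time. We also leave open whether the term $\log N$ in Theorem 1.1(2) can be removed for deterministic $b$. Theorem 1.3 is asymptotic at fixed $\sigma$, and we make no claim about its accuracy at moderate tolerances.

### 1.4 Examples and the accuracy of the estimates

**Graph Laplacians.** Let $A$ be the Laplacian of a connected graph of maximal degree $\Delta$, divided by $2\Delta$. If a vector is supported on $s<N$ sites, its largest entry is joined to a zero entry by a path of length at most $s$. Cauchy–Schwarz gives $\lambda_s\ge1/(2\Delta s^2)$. By Theorem 1.2(1) and the bound $\tau_\epsilon\le N$,
$$\mathbb P(\tau_\epsilon>C\ell^2)\le e^{-\ell/80},\qquad \ell\ge CL,\tag{1.4}$$
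with $C=C(K,\Delta,\sigma)$. So $O(\log^2(1/\epsilon))$ iterations suffice for every such graph and every $b$, although $A$ is singular and $V$ has condition number of order $N$.

**The two-dimensional Laplacian.** This is the matrix used in the experiments of [14]. Here $m_2=1/2$ and $c_2=\pi j_0^2$, where $j_0$ is the first zero of the Bessel function $J_0$. Theorem 1.3 gives
$$\tau_\epsilon\sim\frac{\sqrt{8+\sigma^2}}{\sqrt\pi\,j_0}\times\begin{cases}\dfrac{2}{3\sqrt3}\,\dfrac{L^{3/2}}{\sqrt{\log L}},&\epsilon\ge N^{-3/4},\\[3mm] \dfrac12\Big(L-\dfrac14\log N\Big)\sqrt{\dfrac{\log N}{\log\log N}},&\epsilon\le N^{-3/4}.\end{cases}$$
In the first regime the size of the grid is irrelevant. In both regimes the density of the noise is irrelevant, and $\sigma$ enters only through the top of the spectrum.

**Optimality of Theorem 1.1(1).** Let the $V_y$ be uniform, fix a small $\theta>0$ and let $N\to\infty$. Take $A=G^TG/(4N)$, where $G$ is a $\lfloor\theta N\rfloor\times N$ standard Gaussian matrix. Put $J=\lfloor\log_2(1/(8\theta))\rfloor$ and
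$$U=\{y:V_y\le\theta/J\},\qquad U_i=\{y:2^{-i-1}<V_y\le2^{-i}\},\quad 0\le i<J .$$
The standard bounds on extreme singular values of Gaussian matrices show that, with probability tending to one:

- $A\le I$, and $\lambda_s\asymp\theta$ for all $s\le\sqrt N$;
- $\|G1_U\|^2\le C\theta N$, and $G1_{U_i}G^T\ge c2^{-i}NI$ for each $i$.

For $v$ supported on $U$, set $\hat v=v-J^{-1}\sum_i(G1_{U_i})^+Gv$, where $+$ denotes the pseudoinverse. Then $G\hat v=0$, $\|\hat v\|\ge\|v\|$ and $\langle\hat v,V\hat v\rangle\le C\theta J^{-1}\|v\|^2$. Hence a positive fraction of the eigenvalues of $M$ lie below $C\sigma^2\lambda_s/\log(1/\lambda_s)$. The threshold $a_s$ is therefore optimal up to a constant factor, including the logarithm.

## 2 Estimating the halting time

### 2.1 Outline of the proofs

By (1.1) and (1.2), the algorithm is fast if $\mu$ has little mass near zero. It is slow if $\mu$ charges every short interval of a range that reaches close to zero. This section makes both statements precise.

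Section 3 verifies their hypotheses. For Theorem 1.1 we keep only the sites where the noise is small, and we let their intensity $t$ be a complex number. The averaged resolvent is a polynomial in $t$ whose first $s$ coefficients involve only submatrices of size $s$. The main point is that this polynomial is bounded on a disc that does not shrink with $N$. For Theorem 1.2 we use a Peierls argument and a local criterion that forces an eigenvalue to cross a given point. Section 4 obtains matching constants for the Laplacian from a product of Chebyshev polynomials.

### 2.2 Two general sufficient conditions

**Lemma 2.1.** *Let $0\le A\le I$ and $\sigma,a\in(0,1]$. Let $\ell\ge C\log(1/(\sigma\epsilon))$, with $C=C(K)$ large. Suppose that $a\le e^{-\ell/10}$ or that $\mathbb E\mu([0,a))\le e^{-\ell/4}$. Then $\mathbb P(\tau_\epsilon>2\ell/\sqrt a)\le e^{-\ell/80}$.*

*Proof.* Let $k=\lceil\ell/\sqrt a\rceil$. By (1.1), $\mathbb P(\tau_\epsilon>k)\le(k+1)\epsilon^{-2}\mathbb E\rho_k^2$.

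If $a>e^{-\ell/10}$, then $k+1\le3\ell e^{\ell/20}$. Also (1.2), with $\Theta=2$, gives $\mathbb E\rho_k^2\le e^{-\ell/4}+4e^{-2\ell}$. The claim follows.

Otherwise $k\ge e^{\ell/20}$. Write $x=2\sin^2\theta$ and take
$$p(x)=\frac{\sin(2k+1)\theta}{(2k+1)\sin\theta}.$$
This polynomial has degree $k$, satisfies $p(0)=1$, and obeys $p(x)^2\le2/(1+k^2x)$ on $[0,2]$. Since $M\ge\sigma^2V$ and inversion reverses the order,
$$\mathbb E\rho_k^2\le2\,\mathbb E\langle b,(I+k^2\sigma^2V)^{-1}b\rangle\le\frac{2K\log(1+k^2)}{\sigma^2k^2}.$$
Thus $\mathbb P(\tau_\epsilon>k)\le C'K(\sigma\epsilon)^{-2}k^{-1/2}\le e^{-\ell/80}$. ∎

For $0<a<\beta$, the harmonic measure of $\overline{\mathbb C}\setminus[a,\beta]$ seen from $0$ is
$$\omega(dx)=\frac{\sqrt{a\beta}\,dx}{\pi x\sqrt{(x-a)(\beta-x)}} .$$

**Lemma 2.2.** *Let $Y$ be a nonempty set of sites and $b=1_Y\xi/\|1_Y\xi\|$. Let $0<a<\beta$ with $a\le1$, and let $\Phi\ge0$ be nonincreasing on $[a,a+\beta]$. Suppose that*
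$$\mathbb E\operatorname{tr}(1_Yf(M))\ge|Y|\int fe^{-\Phi}\,dx$$
*for all continuous $f\ge0$ supported in $[a,a+\beta]$. Then for each $k\ge1$, with probability at least $1-C(k^2/a)^4e^{\Phi(a)}/|Y|$,*
$$\log\rho_k^{-2}\le4k\operatorname{artanh}\sqrt{a/\beta}+\int\Phi\,d\omega+\log(Ck^2/a).$$
*Here $C$ depends only on $K$, $\sigma$, $\beta$ and the law of $\xi_y$.*

*Proof.* Divide $[a,a+\beta]$ into intervals of a common length $\eta\in[a/(16k^2),a/(8k^2)]$. For one such interval $J$, let $h$ be the tent function of height one on $J$, and put $Z=\|h(M)1_Y\|_{\rm HS}$. By hypothesis,
$$\mathbb EZ^2\ge z_J:=\tfrac13|Y|\eta e^{-\Phi(\min J)} .$$

A Lipschitz function acts on Hermitian matrices with the same Lipschitz constant in the Hilbert–Schmidt norm. So $Z$ is a $(2\sigma^2/\eta)$-Lipschitz function of the vector $(V_y)$. The law of $V_y$ satisfies the Poincaré inequality $\operatorname{Var}F\le\int_0^1F'^2\le K\,\mathbb EF'^2$, and this inequality tensorizes. Hence $\operatorname{Var}Z\le C\eta^{-2}$, and $\mathbb P(Z^2<z_J/4)\le C/(\eta^2z_J)$.

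Given $V$, the quadratic form $\|h(M)1_Y\xi\|^2$ has mean $Z^2$ and variance at most $CZ^2$. Also $\|1_Y\xi\|^2\le2|Y|$ with probability at least $1-C/|Y|$. Chebyshev's inequality and a union bound show that, with the stated probability,
$$\mu(J)\ge\eta e^{-\Phi(\min J)}/48\quad\text{for all }J .$$

On this event, let $p$ attain $\rho_k$ and let $x\in[a,\beta]$. Let $x'$ maximize $|p|$ on $[x,x+a]$. Some $J\subset[x,x+a]$ lies entirely within $2\eta$ of $x'$. Markov's inequality for derivatives gives $|p'|\le2k^2|p(x')|/a$ on $[x,x+a]$, so $|p|\ge|p(x')|/2$ on $J$. Therefore
$$|p(x)|^2\le C(k^2/a)\,e^{\Phi(x)}\rho_k^2,\qquad x\in[a,\beta].$$

Finally, subtract from $\log|p|$ the Green function of $[a,\beta]$ with pole at infinity, multiplied by $k$. The difference is subharmonic and bounded above off $[a,\beta]$, so
$$0=\log|p(0)|^2\le4k\operatorname{artanh}\sqrt{a/\beta}+\int\log|p|^2\,d\omega .$$
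The last two displays prove the lemma. ∎

## 3 Random diagonal perturbations

We begin by reducing to the sites where the noise is small.

**Lemma 3.1.** *Let $B$ be Hermitian with $w1_{U^c}\le B\le2I$, where $0<w\le1$. Then $\mathcal N(B,w\lambda/8)\le\mathcal N(B_U,\lambda)$ for $0<\lambda\le2$.*

*Proof.* Suppose $1_Uv$ is orthogonal to the eigenvectors of $B_U$ with eigenvalues below $\lambda$, and put $E=\langle v,Bv\rangle$. Then $\|1_{U^c}v\|^2\le E/w$, and
$$\lambda\|1_Uv\|^2\le\|B^{1/2}(v-1_{U^c}v)\|^2\le2E+4E/w .$$
So $\|v\|^2\le8E/(w\lambda)$ on a subspace of codimension $\mathcal N(B_U,\lambda)$. ∎

### 3.1 Tail bounds for arbitrary matrices

The plan of controlling an expectation by its first Taylor coefficients, together with an a priori bound, is inspired by the polynomial method of [5] and by Barvinok's interpolation method [1]. Our a priori bound is the next lemma. The positivity in its proof is of the kind familiar from Riesz products.

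**Lemma 3.2.** *Let $F$ be analytic near the closed unit polydisc in $\mathbb C^N$, with $|F|\le F_0$ on the polydisc. Let $\pi$ be a finite positive measure on the open unit disc, of mass $|\pi|$, such that $\int\frac{|u|}{1-|u|}\,d\pi\le\beta$. Put $\pi_t=\delta_0+t(\pi-|\pi|\delta_0)$. Then*
$$\Big|\int F\,d\pi_t^{\otimes N}\Big|\le F_0\qquad\text{for all complex }t\text{ with }|t|\le\frac1{2\beta}.$$

*Proof.* On the unit circle define $h(\zeta)=\sum_{j\ge1}\bar\zeta^j\int u^j\,d\pi$, so that $|h|\le\beta$. Then $1+2\operatorname{Re}(th)$ is a probability density with respect to normalized arc length. For every $j\ge0$, its integral against $\zeta^j$ equals $\int u^j\,d\pi_t$. Expanding $F$ in a power series, we see that $\int F\,d\pi_t^{\otimes N}$ is an average of $F$ over the torus. ∎

**Proposition 3.3.** *Let $0\le A\le I$ and $\lambda=\lambda_s>0$. Let $W=\operatorname{diag}(W_y)$, where the $W_y\ge0$ are iid with density at most*
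$$\varrho=\frac1{128\log(1+64/\lambda)} .$$
*Put $U=\{y:W_y\le1\}$ and $H=(A+W)_U$. Then $\mathbb E\,\mathcal N(H,\lambda/16)\le5N(2/3)^s$.*

*Proof.* **Step 1: expansion in the intensity.** Redefine $W_y=\infty$ for $y\notin U$. Let $\pi$ be the restriction of the law of $W_y$ to $[0,1]$, and put $\pi_t=\delta_\infty+t(\pi-|\pi|\delta_\infty)$. For $z\notin[0,\infty)$ define
$$R(t,z)=\frac1N\int\operatorname{tr}(H-z)^{-1}\,d\pi_t^{\otimes N}=\sum_{j\ge0}R_j(z)\,t^j ,$$
a polynomial in $t$. The true law corresponds to $t=1$. The coefficient $R_j$ is an integral against a finite signed measure carried by configurations with $|U|\le j$. If $j\le s$, these configurations have $H\ge\lambda I$. So $R_j$ extends analytically to $|z|<\lambda$ for $j\le s$.

**Step 2: a bound for all coefficients.** Let $z=|z|e^{i\theta}$ with $0<\theta<2\pi$ and $\lambda/32\le|z|\le1$. Put
$$\gamma=\sin(\theta/2),\qquad z_0=\gamma^{-1}e^{i(\theta-\pi)/2},\qquad r=\gamma^{-1}+\gamma|z|/2 .$$
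Since $\operatorname{Re}z_0=1$ and $0\le A\le I$, we have $\|A-z_0\|\le\gamma^{-1}$. For $w\ge0$,
$$|w-z+z_0|\ge\operatorname{Re}\big(\gamma\bar z_0(w-z+z_0)\big)=\gamma^{-1}+\gamma(w+|z|).$$
Thus the map $u(w)=r/(w-z+z_0)$ sends $[0,1]$ into the unit disc and $\infty$ to $0$. Moreover
$$\int\frac{|u(w)|}{1-|u(w)|}\,\pi(dw)\le\int_0^1\frac{2\varrho\,dw}{\gamma^2(w+|z|/2)}\le\frac1{64\gamma^2}.$$

With $D=\operatorname{diag}(u_y)$, consider
$$\Gamma(u_1,\dots,u_N)=\big(r+D(A-z_0)\big)^{-1}D .$$
Its Neumann series shows that $\Gamma$ is analytic near the closed polydisc, and that $\|\Gamma\|\le(r-\gamma^{-1})^{-1}=2/(\gamma|z|)$ on it. When $u_y=u(W_y)$, the same series shows that $\Gamma$ vanishes outside $U\times U$. On $U\times U$ it equals $(rD_U^{-1}+A_U-z_0)^{-1}=(H-z)^{-1}$.

Apply Lemma 3.2 to $N^{-1}\operatorname{tr}\Gamma$ and the image of $\pi$ under $u$. We obtain $|R(t,z)|\le2/(\gamma|z|)$ for $|t|\le32\gamma^2$. By Cauchy's estimate,
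$$|R_j(z)|\le\frac2{\gamma|z|}\,(32\gamma^2)^{-j},\qquad j\ge0 .\tag{3.1}$$

**Step 3: the low coefficients near the positive axis.** On the circle $|z|=\lambda/2$ we have $|1-2z/\lambda|=2\gamma$. Hence (3.1) gives
$$|(1-2z/\lambda)^{2j+1}R_j(z)|\le8^{1-j}/\lambda$$
there. For $j\le s$, the maximum principle extends this bound to the interior. So $|R_j(z)|\le16\cdot2^{-j}/\lambda$ for $|z|\le\lambda/4$. With $x=\lambda/16$ it follows that
$$\Big|\sum_{j\le s}R_j(z)\Big|\le\frac{32}\lambda,\qquad|z+x|\le3x .$$

**Step 4: conclusion.** On the disc $|z+x|\le x/2$ we have $|z|\ge\lambda/32$ and $\gamma^2\ge1/2$. There (3.1) gives $|\sum_{j>s}R_j(z)|\le8\cdot16^{-s}/\lambda$.

The $s$th Taylor coefficient of $R(1,\cdot)$ at $-x$ is $N^{-1}\mathbb E\operatorname{tr}(H+x)^{-s-1}$. We apply Cauchy's estimate to each of the two sums on its own disc, and find
$$\frac{\mathbb E\,\mathcal N(H,x)}N\le\frac{(2x)^{s+1}}N\,\mathbb E\operatorname{tr}(H+x)^{-s-1}\le4(2/3)^s+4^{-s}.\qquad∎$$

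*Proof of Theorem 1.1.* Let $\alpha=\varrho/K$ and $W=V/\alpha$, so that $W_y$ has density at most $\varrho$. Since $\sigma^2\alpha\le1$,
$$M\ge\sigma^2\alpha B,\qquad B=A+\operatorname{diag}(\min\{W_y,1\}).$$
We have $B_U=H$ and $a_s=\sigma^2\alpha\lambda_s/128$. Lemma 3.1 with $w=1$ gives $\mathcal N(M,a_s)\le\mathcal N(H,\lambda_s/16)$. Part (1) now follows from Proposition 3.3.

For a random right-hand side, $\mathbb E\mu([0,a_s))=N^{-1}\mathbb E\,\mathcal N(M,a_s)$. For any $b$, $\mu([0,a_s))\le\mathcal N(M,a_s)$. In both cases of part (2) we therefore have $\mathbb E\mu([0,a_s))\le e^{-s/4}$, and Lemma 2.1 applies with $\ell=s$. ∎

### 3.2 Tail bounds for sparse matrices

Two distinct sites are neighbors if the corresponding entry of $A$ is nonzero.

**Proposition 3.4.** *In the setting of Theorem 1.2, let $\ell\ge1$, $t_0=(36K\Delta)^{-2}$ and $a=\sigma^2t_0\Lambda_\ell/16$. Then $\mathbb E\mu([0,a])\le a^{-2}e^{-\ell/2}$ for every $b$.*

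*Proof.* We may take $b$ deterministic. Call a site *low* if $V_y\le t_0$, and *high* otherwise. Call a connected component $S$ of the low sites *deep* if $\sum_{y\in S}\log(e/V_y)>\ell$. Let $\mathcal B$ be the union of the deep components.

Obtain $\tilde V$ by resampling the entries in $\mathcal B$ independently, conditioned to be high, and let $\tilde M=A+\sigma^2\tilde V$. Each remaining low component is a trap of cost at most $\ell$. Lemma 3.1 with $w=\sigma^2t_0$ therefore gives $\tilde M\ge2aI$.

We claim that
$$\mathbb P(y\in\mathcal B\mid\tilde V)\le e^{-\ell/2}.\tag{3.2}$$
Fix a connected set $S$. Let $p_S$ be the probability that all its sites are low and that $\sum_{y\in S}\log(e/V_y)>\ell$. By Markov's inequality,
$$p_S\le e^{-\ell/2}\,\mathbb E\big[(e/V_y)^{1/2};V_y\le t_0\big]^{|S|}\le e^{-\ell/2}(2K\sqrt{et_0})^{|S|}.$$
If $S$ is a deep component, making its sites high leaves the other components unchanged. So we may resample $S$ first and then apply the construction to the resulting configuration. For any measurable $F\ge0$, this gives
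$$\mathbb E[F(\tilde V);\,S\text{ is a deep component}]\le p_S\,\mathbb E[F(\tilde V)\mid\text{all sites of }S\text{ are high}]\le p_S2^{|S|}\,\mathbb EF(\tilde V).$$
At most $(e\Delta)^j$ connected sets of size $j$ contain $y$, and $4e\Delta K\sqrt{et_0}\le1/2$. Summing over $S\ni y$ proves (3.2).

Let $\Pi=1_{[0,a]}(M)$ and $E=\tilde M-M$. Iterating the identity $\Pi=M\Pi\tilde M^{-1}+\Pi E\tilde M^{-1}$ gives
$$\Pi b=\sum_{j\ge0}M^j\Pi E\tilde M^{-j-1}b .$$
The matrix $E$ is diagonal, is supported on $\mathcal B$, and has norm at most one. Conditioning on $\tilde V$ and using (3.2), we get $\mathbb E\|E\tilde M^{-j-1}b\|^2\le e^{-\ell/2}(2a)^{-2j-2}$. Since $\|M^j\Pi\|\le a^j$, Minkowski's inequality yields $(\mathbb E\|\Pi b\|^2)^{1/2}\le e^{-\ell/4}/a$. ∎

### 3.3 Density estimates

To bound the density of eigenvalues from below, we raise the noise on a finite set and count the eigenvalues that cross a given point. This idea is due to Wegner [20] and to Hislop and Müller [13]. In place of their Dirichlet decoupling, which has an error proportional to the boundary, we use a criterion involving a single vector.

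**Lemma 3.5.** *Let $A$ be Hermitian, $\sigma>0$ and $0<\gamma\le1/4$, and put $w=\sigma^2\gamma$. Let $D$ be a set of sites. For $y\in D$, let $I_y\subset[0,1-2\gamma]$ be an interval of length $\eta_y\in(0,\gamma]$. Let $J$ be a compact interval. Suppose that whenever $x\in J$ and $V_y\in I_y$ for all $y\in D$, there is a vector $\phi$ such that $(M-x)\phi$ is supported in $D$ and*
$$\|(M-x)\phi\|^2<w\,\langle\phi,(x-M)\phi\rangle .\tag{3.3}$$
*Then for every continuous $f\ge0$ supported in $J$,*
$$\mathbb E\operatorname{tr}(1_Df(M))\ge\sigma^{-2}\prod_{y\in D}\frac{\eta_y}K\int f\,dx .$$

*Proof.* Form $M^-$ by conditioning $V_y$ to lie in $I_y$ for each $y\in D$. Form $M^+$ by replacing these entries with independent ones conditioned to lie in $[1-\gamma,1]$. Then $M^+\ge M^-+w1_D$.

Fix $x\in J$, and take $\phi$ as in (3.3) for $M^-$. Let $v$ lie in the span of the eigenvectors of $M^+$ with eigenvalues below $x$, and let $\zeta\in\mathbb C$. The quadratic form of $M^--x$ at $v+\zeta\phi$ is at most
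$$\langle v,(M^+-x)v\rangle-w\|1_Dv\|^2+2|\zeta|\,\|1_Dv\|\,\|(M^--x)\phi\|-|\zeta|^2\langle\phi,(x-M^-)\phi\rangle .$$
By (3.3), this is negative unless $v=0$ and $\zeta=0$. Hence $\mathcal N(M^-,x)\ge\mathcal N(M^+,x)+1$.

Put $G(M)=\int f(x)\mathcal N(M,x)\,dx$. We have shown that $G(M^-)-G(M^+)\ge\int f$. Also $\partial G/\partial V_y=-\sigma^2f(M)_{yy}$. Pass from $M^-$ to $M^+$ one site at a time. The decrease of $G$ at site $y$ is at most $\sigma^2\int_0^1f(M)_{yy}\,dV_y$, with the other entries frozen. The law of the frozen entries, multiplied by $dV_y$, has density at most $\prod_{y'\in D}(K/\eta_{y'})$ with respect to the law of $V$. Taking expectations and summing over $y\in D$ proves the lemma. ∎

*Proof of Theorem 1.2.* (1) Take $a$ from Proposition 3.4. If $a>e^{-\ell/10}$, that proposition gives $\mathbb E\mu([0,a])\le e^{-\ell/4}$. So Lemma 2.1 applies in either case, and $2\ell/\sqrt a$ is the stated bound.

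(2) The constants $C$ in this proof do not depend on $c$. Let $(S,t)$ be one of the traps, and let $\phi$ be a unit eigenvector for its level, extended by zero. Let $D$ consist of $S$ and its neighbors. Take $\gamma=1/4$, with $I_y=[0,t_y/4]$ on $S$ and $I_y=[0,1/4]$ on $D\setminus S$.

If $V_y\in I_y$ on $D$, then $\langle\phi,M\phi\rangle\le\lambda$. Since $0\le M\le2I$, also $\|(M-x)\phi\|^2\le2\lambda+x^2$. Thus (3.3) holds for $x\in[16\lambda/\sigma^2,\sigma^2/16]$. The cost is at most $cL$ and $|D|\le(\Delta+1)cL$, so $\prod_{y\in D}(\eta_y/K)\ge\epsilon^{Cc}$.

If $m\ge\epsilon N$, let $Y$ be the set of all sites. Otherwise let $Y$ be the union of the $m$ sets $D$. In both cases $m\le|Y|\le m/\epsilon$. Each site belongs to at most $\Delta+1$ of the sets $D$. By Lemma 3.5, the hypothesis of Lemma 2.2 holds with
$$a=16\lambda/\sigma^2,\qquad\beta=\sigma^2/32,\qquad e^{\Phi}=(\Delta+1)\epsilon^{-Cc}|Y|/m ,$$
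and $a\le\beta/4$ if $c$ is small.

Let $k=\lceil cL/\sqrt\lambda\rceil$. A trap of cost at most $cL$ has level at least $\sigma^2\epsilon^c$, so $k^2/a\le CL^2\epsilon^{-2c}$. With probability at least $1-CL^8\epsilon^{1-Cc}$, Lemma 2.2 gives
$$\log\rho_k^{-2}\le(1+Cc)L+C\log L+C .$$
For small $c$ and $\epsilon\le c$, this probability is at least $1-\sqrt\epsilon$ and the right side is less than $2L$. Then $\tau_\epsilon>k$ by (1.1). Fubini's theorem provides a deterministic $b$. ∎

## 4 The discrete Laplacian

We now work in the setting of Theorem 1.3. Put
$$\Theta=4d+\sigma^2,\qquad Q(x)=c_d\,x^{-d/2}\log_+(1/x).$$
Then $0\le M\le\Theta I$, and
$$Q(xv)\le v^{-d/2}Q(x),\qquad v\ge1 .\tag{4.1}$$

### 4.1 Spectral estimates

The first lemma is a finite-volume form of the upper bound in [2, Theorem 1.3]. We include a short proof for our class of densities.

**Lemma 4.1.** *For each $\delta\in(0,1)$ there is $x_\delta>0$, independent of $n$, such that for $0<x\le x_\delta$ and every nonempty set $B$ of sites,*
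$$\mathbb P(\lambda_{\min}(M_B)\le x)\le|B|\,e^{-(1-\delta)Q(x)} .$$

*Proof.* Let $R$ be large and $r=\lceil Rx^{-1/2}\rceil$. Let $\chi$ be the normalized Dirichlet ground state of a lattice cube of side $r$. Its translates $\chi_z$, $z\in\mathbb Z^d$, satisfy $\sum_z\chi_z^2=1$. For real $f$ supported in $B$, summation over edges gives
$$\sum_z\langle\chi_zf,M\chi_zf\rangle=\langle f,Mf\rangle+\sum_{y\sim y'}f(y)f(y')\sum_z(\chi_z(y)-\chi_z(y'))^2\le\langle f,Mf\rangle+Cr^{-2}\|f\|^2 .$$
So if $\lambda_{\min}(M_B)\le x$, there is a unit vector $f$, supported in the intersection of $B$ with a cube of side $r$, such that $\langle f,Mf\rangle\le(1+CR^{-2})x$. Fix $R$ with $(1+CR^{-2})^{-d/2}>1-\delta/2$.

We claim that, for some $T$ and all small $x$, this intersection contains at least $(1-\delta/2)c_dx^{-d/2}$ sites with $\sigma^2V_y\le Tx$. Otherwise there are counterexamples $f_j$ with $T_j\to\infty$ and $x_j\to0$.

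Translate their cubes to the origin and rescale the lattice by $\sqrt{x_j}$. Let $u_j$ be the piecewise constant function with values $x_j^{-d/4}f_j$. The multilinear interpolants of these values have uniformly bounded supports and Dirichlet integrals at most $1+CR^{-2}$. They differ from $u_j$ by $o(1)$ in mean square. By Rellich's theorem, a subsequence of $u_j$ converges in mean square to some $u\in H^1(\mathbb R^d)$ with $\|u\|=1$ and $\|\nabla u\|^2\le1+CR^{-2}$.

Let $E_j$ be the union of the cells of the counted sites. Then $\int_{E_j^c}u_j^2\le C/T_j\to0$, so
$$|\{u\ne0\}|\le\liminf|E_j|\le(1-\delta/2)c_d .$$
This contradicts the Faber–Krahn inequality $|\{u\neq0\}|\ge c_d\|\nabla u\|^{-d}$, and proves the claim.

A union bound over cubes and their subsets now bounds the probability by
$$|B|\,r^d\,2^{r^d}\,(KTx/\sigma^2)^{(1-\delta/2)c_dx^{-d/2}} .$$
Since $r^d=o(Q(x))$, the lemma follows. ∎

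A matching lower bound on the number of small eigenvalues would not suffice, because the algorithm can exploit clustering. We need a bound on their density. Let $\nu$ be the expected empirical eigenvalue distribution of $M$.

**Lemma 4.2.** *For each $\delta\in(0,1)$ there is $C_\delta$ such that, if $0<a\le1$ and $n\ge C_\delta a^{-1/2}$, then*
$$\nu(dx)\ge e^{-(1+\delta)Q(x)-C_\delta}\,dx\qquad\text{on }[a,\Theta-\delta].$$

*Proof.* **Near zero.** An open ball of volume $(1+\delta/2)c_d$ carries a smooth, compactly supported, real function $u$ with $\|u\|=1$ and $\|\nabla u\|^2=1-3\zeta$ for some $\zeta>0$. For small $x_0\ge a$, let $\phi$ be the unit vector proportional to $u(\sqrt{x_0}\,y)$. Let $D$ be the set of lattice points in the correspondingly dilated ball. Then $\phi$ and $A\phi$ are supported in $D$, and
$$|D|\sim(1+\delta/2)c_dx_0^{-d/2},\qquad\langle\phi,A\phi\rangle\le(1-2\zeta)x_0,\qquad\|A\phi\|\le C_\delta x_0 .$$

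Take $\gamma=1/4$, $I_y=[0,\zeta x_0/\sigma^2]$ and $J=[x_0,2x_0]$. The left side of (3.3) is $O(x_0^2)$ and the right side is at least $w\zeta x_0$. So (3.3) holds for small $x_0$. The grid contains at least $cNx_0^{d/2}$ disjoint translates of $D$. Summing Lemma 3.5 over them gives, on $(x_0,2x_0)$,
$$\nu(dx)\ge c\,x_0^{d/2}\Big(\frac{\zeta x_0}{K\sigma^2}\Big)^{|D|}dx\ge e^{-(1+\delta)Q(x_0)}\,dx ,$$
provided $x_0\le x_1$ for a suitable $x_1=x_1(\delta)$. Letting rational $x_0$ increase to $x$ proves the bound for almost every $x\in[a,x_1]$.

**Away from zero.** Choose $\gamma\le1/4$ with $w=\sigma^2\gamma\le\min\{x_1,\delta/3\}$. For $x_0\in[x_1,\Theta-\delta]$, write
$$x_0-w/2=E+\sigma^2v,\qquad E\in[0,4d],\quad v\in[0,1-3\gamma].$$
The Laplacian on $\mathbb Z^d$ has spectrum $[0,4d]$. So there is a finitely supported unit vector $\phi$ with $\|(A-E)\phi\|\le w/100$. Let $D$ consist of its support and the neighbors of the support, and let $I_y=[v,v+\gamma/100]$.

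For $|x-x_0|\le w/100$ we have $\|(M-x)\phi+\tfrac w2\phi\|\le3w/100$, which implies (3.3). Summing Lemma 3.5 over disjoint translates bounds the density of $\nu$ below by a positive constant near $x_0$, for all large $n$. Finitely many such neighborhoods cover $[x_1,\Theta-\delta]$. ∎

### 4.2 Asymptotics of the halting time

The polynomial used below is a product of Chebyshev polynomials for nested intervals. This is suggested by the representation of weighted equilibrium measures due to Buyarov and Rakhmanov [4].

*Proof of Theorem 1.3.* Define $a$ by $Q(a)=q$, and put
$$k_0=\tfrac14\sqrt{\Theta/a}\,(2L-m_dq).$$
Since $q\to\infty$, we have $\log(1/a)\sim(2/d)\log q$, and hence $k_0\sim k_*$. We shall use
$$2L-m_dq\ge L,\qquad q\le CL,\qquad\log(k_0/a)=O(\log L).$$
Fix a small $\zeta>0$, and let $\delta$ be much smaller than $\zeta$. Constants written $C$ do not depend on $\delta$ or $\zeta$.

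**Lower bound.** Define $a'$ by $(1+\delta)Q(a')=(1-\delta)q$. By (4.1), $a\le a'\le(1+C\delta)a$. Since $a^{-1/2}=O((\log N)^{1/d})=o(n)$, Lemma 4.2 applies. We use Lemma 2.2 with $Y$ the set of all sites, left endpoint $a'$, and
$$\beta=\Theta-2\delta,\qquad\Phi=(1+\delta)Q+C_\delta,\qquad k=\lfloor(1-\zeta)k_0\rfloor .$$
The failure probability is at most $C_\delta L^CN^{-\delta}$, which tends to zero.

In the variable $v=x/a'$, the measure $\omega$ converges in total variation to $dv/(\pi v\sqrt{v-1})$ on $(1,\infty)$. The substitution $v=\sec^2\theta$ shows that $v^{-d/2}$ has integral $m_d$ under this limit. By (4.1), $\int\Phi\,d\omega\le m_dq+o(L)$. Therefore
$$\log\rho_k^{-2}\le(1-\zeta)(1+C\delta)(2L-m_dq)+m_dq+o(L)<2L .$$
By (1.1), $\mathbb P(\tau_\epsilon>(1-\zeta)k_0)\to1$ for a random right-hand side.

**The polynomial.** On $[1,\infty)$ define the positive measure
$$\vartheta(dt)=\tfrac12d(d+1)m_dq\;t^{-(d+3)/2}\,dt+\big(2L-(d+1)m_dq\big)\,\delta_1(dt),$$
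where $\delta_1$ is the unit mass at $1$. Its total mass is $2L-m_dq$, and $\int\sqrt t\,d\vartheta=2L$.

If $q<\log N$, the atom vanishes and we put $v_0=0$. If $q=\log N$, we put $v_0=1-\delta^2$. The beta integral
$$\int_v^\infty\sqrt{t-v}\;t^{-(d+3)/2}\,dt=\frac{2v^{-d/2}}{d(d+1)m_d}$$
shows that, for all positive $v\ge v_0$,
$$\int\big(\sqrt t-\sqrt{(t-v)_+}\big)\,\vartheta(dt)\ge2L-qv^{-d/2}-2\delta L .\tag{4.2}$$

Discard the part of $\vartheta$ beyond a large constant depending on $\delta$, and round the rest to a grid of mesh $\delta^2$. This changes the left side of (4.2) by at most $C\delta L$, uniformly in $v$. We are left with masses $\vartheta_i$ at points $t_i$, whose number and size are bounded in terms of $\delta$. Put
$$p=\prod_iP_{k_i,\,at_i},\qquad k_i=\big\lceil\tfrac14\vartheta_i\sqrt{\Theta/a}\,\big\rceil .$$
Then $p(0)=1$ and $k:=\deg p\le k_0+C_\delta$. Uniformly in $i$ and $v\ge0$,
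$$g_{at_i}(av)=2\sqrt{a/\Theta}\,\big(\sqrt{(t_i-v)_+}+o(1)\big).$$
So (1.2) and (4.2) give, for large $N$ and positive $x\in[av_0,\Theta]$,
$$p(x)^2\le\min\big\{1,\ \exp\big(-2L+C\delta L+q(a/x)^{d/2}\big)\big\}.\tag{4.3}$$

**Upper bound.** Let $b$ be any deterministic unit vector, and let $\mathcal E=\{\lambda_{\min}(M)\ge av_0\}$. If $v_0=0$, this event is certain. Otherwise $Q(av_0)\ge v_0^{-d/2}\log N$, and Lemma 4.1, with a smaller value of its parameter, gives $\mathbb P(\mathcal E^c)\le N^{-c_\delta}$ for some $c_\delta>0$.

Let $B_y$ be the set of sites within $\ell^\infty$ distance $k$ of $y$, and let $e_y$ be the coordinate vector. Then $p(M)e_y=p(M_{B_y})e_y$, and this vector is supported in $B_y$. By Cauchy–Schwarz,
$$\rho_k^2\le\|p(M)b\|^2\le(2k+1)^d\sum_y|b_y|^2\,\|p(M_{B_y})\|^2 .$$

Put $Z_y=q\,(a/\lambda_{\min}(M_{B_y}))^{d/2}$. On $\mathcal E$, interlacing allows us to apply (4.3) on the spectrum of $M_{B_y}$. Since $\min\{1,e^u\}\le e^{(1-2\delta)u}$,
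$$\|p(M_{B_y})\|^2\le\exp\big(-2L+C\delta L+(1-2\delta)Z_y\big).$$
Uniformly in $u\ge\delta q$, we have $Q(a(q/u)^{2/d})\ge(1-o(1))u$. For these $u$, Lemma 4.1 gives $\mathbb P(Z_y\ge u)\le(2k+1)^de^{-(1-\delta)u}$. Hence
$$\mathbb Ee^{(1-2\delta)Z_y}\le e^{\delta q}+(2k+1)^d/\delta .$$
As $\log k=O(\log L)$, we conclude that
$$\mathbb E[\rho_k^2;\mathcal E]\le e^{-2L+C\delta L}.$$

Now carry out this construction with $(1+\zeta)L$ in place of $L$. By (4.1), this multiplies $k_0$ by at most $1+C\zeta$. From (1.1) and Markov's inequality we obtain, uniformly in $b$,
$$\mathbb P\big(\tau_\epsilon>(1+C\zeta)k_0\big)\le e^{-\zeta L}+N^{-c_\delta}.\tag{4.4}$$

**Moments.** Keeping only the edges in one coordinate direction shows that $\lambda_s\ge s^{-2}$. So Theorem 1.2(1), applied to $M/\Theta$, gives (1.4), and $\mathbb E\tau_\epsilon^{2j}\le C_jL^{4j}$ uniformly in $b$. Because $\log L=o(\log N)$, the right side of (4.4) is smaller than every power of $1/L$. By Cauchy–Schwarz, the event in (4.4) contributes $o(1)$ to $\mathbb E\tau_\epsilon^j$.

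Since $\zeta$ is arbitrary, part (1) and the upper bound in part (2) follow. The lower bound in part (2) follows from part (1), because the supremum over $b$ is at least the average. ∎
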